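# Differentially Private Attention at the Critical Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large language models read sensitive context through softmax attention. We ask whether that context can be replaced by one differentially private summary that answers all later attention queries. Existing error bounds grow exponentially with the logit bound $B$. They become vacuous within the range $B=\Theta(\log n)$, where attention over $n$ tokens starts to be selective.

We give a polynomial-time algorithm for $B\le C\log n$, for every constant $C$, every dimension, and arbitrary queries, keys and values. For any fixed $\gamma>0$, its error on a query with attention weights $w$ is $n^{\gamma}\|w\|_2/\sqrt{\epsilon}$. For large $C$, the dependence on $w$ is optimal up to an arbitrarily small power of $n$. The range of $B$ is also optimal: if learning parity with noise is exponentially hard, no polynomial-time algorithm exists for $B=\omega(\log n)$. The algorithm extends to constant-depth transformers, which can then process unlimited public text against a private context.

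## 1 INTRODUCTION

Large language models are increasingly run on private context, such as retrieved records, messages and in-context examples. A transformer [VSP+17] stores this context as key–value pairs and reads it only through attention. If those pairs could be replaced by a differentially private summary, every later use of the model would be private by post-processing.

Gao, Song, Yang and Zhou [GSYZ23] began the study of private attention. They treat equal queries and keys, omit the values, and assume that all logits are below $0.1$. They leave open the asymmetric case and name fully private inference as the long-term goal. Ke, Liang, Shi, Song and Zhang [KLS+24] handle separate queries, keys and values, with an error bound that is exponential in the logit bound.

The size of the logits is the main obstacle. If they lie in $[-B,B]$, every attention weight is within a factor $e^{2B}$ of $1/n$. Hence a query can concentrate on $n^{0.99}$ of the tokens only when $B=\Omega(\log n)$. Several long-context models scale their logits by $\log n$, and Chen, Lin, Polyanskiy and Rigollet [CLPR25] identify this as the critical scale in a model of attention. We show that private attention is tractable throughout this scale, and give cryptographic evidence that it is intractable beyond it.

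### 1.1 Key Definitions

**Definition 1.1 (Attention).** A *context* is a list $X=((k_j,v_j))_{j=1}^n$ of *tokens*, with $k_j,v_j\in\mathbb R^d$ of Euclidean norm at most $1$. A *query* is a vector $q\in\mathbb R^d$ with $\|q\|_2\le B$. Set
$$a(q)_j=e^{\langle q,k_j\rangle},\qquad w(q)=\frac{a(q)}{\|a(q)\|_1},\qquad \mathsf{Att}(q)=\sum_{j=1}^n w(q)_j\,v_j .$$

By rescaling, $B$ may be read as the product of the query norm, the key norm and the inverse temperature.

**Definition 1.2 (Differential privacy [DMNS06, DKM+06]).** Two contexts are *neighbors* if they differ in one token. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in O]\le e^{\epsilon}\Pr[\mathcal M(X')\in O]+\delta$ for all neighbors $X,X'$ and all events $O$.

**Definition 1.3 (Private attention).** A *private attention algorithm* is an $(\epsilon,\delta)$-DP algorithm that maps a context to a *summary*, together with a procedure that computes an estimate $\widehat{\mathsf{Att}}(q)$ from the summary and $q$ alone.

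We measure error against $\|w(q)\|_2$, which equals $1/\sqrt s$ when $q$ attends evenly to $s$ tokens. Some dependence on $w(q)$ is unavoidable, because a query that attends to one token reveals its value.

### 1.2 Our Result

**Theorem 1.4 (Main result, informal version of Theorem 4.1).** *Fix constants $C,\gamma>0$. Let $B\le C\log n$ and $\epsilon\le1$, and let $d$, $1/\epsilon$ and $1/\delta$ be at most polynomial in $n$. There is a polynomial-time $(\epsilon,\delta)$-DP attention algorithm with query time $\widetilde O(nd)$ and the following guarantee. For every context and every set of polynomially many queries, with probability $1-1/n$ all of them satisfy*
$$\|\widehat{\mathsf{Att}}(q)-\mathsf{Att}(q)\|_\infty\le \frac{n^{\gamma}}{\sqrt\epsilon}\,\|w(q)\|_2 .$$
*If $d=n^{o(1)}$, the bound holds for all queries simultaneously.*

Thus, for constant $\epsilon$, a query has polynomially small error whenever no token receives more than $n^{-3\gamma}$ of its attention. The constant $C$ affects only the exponent of the running time, which is $O(1+C^2/\gamma)$. Both the error and the range of $B$ are essentially the best possible.

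**Theorem 1.5 (Optimality, informal version of Theorems 4.3 and 4.4).**

- **Part 1.** *For every $\gamma>0$ there is a $C$ such that no private algorithm, however slow, has error $n^{-\gamma}\|w(q)\|_2$ when $d,B\le C\log n$.*
- **Part 2.** *Suppose that learning parity with noise is exponentially hard (Assumption 3.3), and let $d,B=\omega(\log n)$. Then no polynomial-time private algorithm has error $n^{-0.03}$, even on queries with $\|w(q)\|_2\le n^{-0.49}$.*

The barrier in Part 2 is purely computational. With more time, Theorem 4.1 attains error $n^{o(1)}\|w(q)\|_2/\sqrt\epsilon$ for every $B=n^{o(1)}$. Theorem 4.2 carries the polynomial-time algorithm through a whole transformer of constant depth.

**Roadmap.** Section 2 reviews earlier work, and Section 3 collects the tools we use. Section 4 states the formal results and derives the main theorem. Section 5 explains the techniques, and Section 6 concludes. The remaining proofs are in the appendix.

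## 2 RELATED WORK

### 2.1 Attention Computation

Without privacy, Alman and Song [AS23] show that logits of order $\log n$ separate almost-linear from quadratic time, assuming the Strong Exponential Time Hypothesis. With privacy, we find that the same scale separates polynomial from superpolynomial time. Errors proportional to $\|w(q)\|_2$ are also the usual target for streaming attention [CFI+26].

### 2.2 Private Attention and Kernel Sums

In [GSYZ23], neighboring inputs differ by a small perturbation of one feature column. The logits are at most $r<0.1$ and the entrywise error bound is about $4r$, a bound that the uniform matrix also meets. We protect the replacement of a whole token, as in [KLS+24]. The error bound of [KLS+24] is proportional to the number of polynomial features of the exponential kernel and grows exponentially with $B$.

One can also add Gaussian-process noise [HRW13] or use private kernel density estimation [WNM23, BLM+24]. At best these give additive error of order $e^{B}/\epsilon$ in the numerator and denominator of attention. This is better than our bound when $B$ is small. However, the denominator can be $ne^{-B}$ even for uniform attention, so the worst-case guarantee is void once $B\ge\frac12\ln n$.

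Alrawajfeh et al. [ADR+26] train a model with modified cross-attention layers of bounded sensitivity and compose privacy across layers. Theorem 4.2 composes in the same way, but approximates a given softmax model.

### 2.3 Private Query Release

Private multiplicative weights [HR10] answers many counting queries in time polynomial in the size of the universe. We use its relative-error version, due to Ghazi et al. [GGK+25], as a black box. A net of keys that is fine enough for polynomial accuracy has superpolynomial size even when $d=\Theta(\log n)$, so this tool does not apply directly. Random projections and multiscale decompositions have been used for query release in [BLR13, BBNS19].

Computational lower bounds for privacy go back to the connection with traitor tracing [DNR+09, KMUZ16, KMUW18]. Those works construct special query families. We adapt their tracing strategy to softmax queries in logarithmic dimension.

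## 3 PRELIMINARY

### 3.1 Notations

We write $\log$ for the base-two logarithm. The symbol $\widetilde O$ hides factors polylogarithmic in $n,1/\epsilon,1/\delta$ and in its argument. For a context and a query, put
$$S_0(q)=\sum_j a(q)_j,\qquad S_c(q)=\sum_j a(q)_j\,v_{j,c}\quad(c\in[d]),$$
so that $\mathsf{Att}(q)_c=S_c(q)/S_0(q)$. For $x,y\in\mathbb F_2^N$, let $\chi_y(x)=(-1)^{\langle y,x\rangle}$.

Upper bounds on time count arithmetic and sampling operations. In the computational lower bound, time is measured on a Turing machine. Real inputs are then rounded to $O(\log n)$ bits, which moves each logit by at most $n^{-2}$ and does not affect the argument.

### 3.2 Previous Tools

We use basic adaptive composition, under which the parameters $\epsilon$ and $\delta$ add. The only other privacy result needed for the algorithm is the following.

**Theorem 3.1 (Theorem 3.1 of [GGK+25]).** *Let $\mathcal Y$ be a finite set and $\mathcal F$ a family of its subsets. Let $\epsilon\in(0,1]$, $\delta,\beta\in(0,1)$ and $\zeta\in(0,1/2)$. Given $y_1,\dots,y_n\in\mathcal Y$, write $m(F)=|\{j:y_j\in F\}|$. There is an algorithm, $(\epsilon,\delta)$-DP under replacement of one $y_j$, whose output satisfies, with probability $1-\beta$,*
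$$|\widehat m(F)-m(F)|\le \zeta\, m(F)+\widetilde O\Big(\frac{\sqrt{\log|\mathcal Y|}\,\log(|\mathcal F|/\beta)}{\zeta\epsilon}\Big)\qquad\text{for all }F\in\mathcal F.$$

That algorithm makes polynomially many passes over $\mathcal Y$ and $\mathcal F$, so it runs in time $\mathrm{poly}(n,|\mathcal Y|,|\mathcal F|,1/\zeta)$.

Let $\mathrm{ratio}(s,z)$ be $s/z$ clipped to $[-1,1]$ if $z>0$, and $0$ otherwise.

**Fact 3.2.** *If $z>0$, $|s|\le z$ and $|\hat s-s|,|\hat z-z|\le\tau z$, then $|\mathrm{ratio}(\hat s,\hat z)-s/z|\le4\tau$.*

*Proof.* If $\tau>1/2$, the error is at most $2\le 4\tau$. Otherwise $\hat z\ge z/2$, and $|\hat s/\hat z-s/z|\le(|\hat s-s|+|\hat z-z|)/\hat z\le4\tau$. ∎

The next assumption is used only in Theorem 4.4. The problem $\mathrm{LPN}(\ell,N,\eta)$ is to distinguish $(A,As+e)$ from $(A,u)$. Here $A\in\mathbb F_2^{N\times\ell}$, $s$ and $u$ are uniform, and $e$ has independent Bernoulli$(\eta)$ entries.

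**Assumption 3.3 (Exponential LPN with linearly many samples).** There is a $\kappa\in(0,1]$ with the following property. For every positive integer $r$ there is an $\eta\in(0,1/4]$ such that, for all large $\ell$, no circuit of size $2^{\kappa\eta\ell}$ has advantage greater than $2^{-\kappa\eta\ell}$ on $\mathrm{LPN}(\ell,r\ell,\eta)$.

Prange's algorithm [Pra62] takes about $(1-\eta)^{-\ell}$ steps, and its known refinements have the same leading exponent at low noise [CS16]. The assumption says that this exponent is optimal up to a constant factor.

## 4 MAIN RESULT

Our algorithm has two parameters. The sketch length $D$ trades time against error, and the odd integer $R$ controls the failure probability.

> **Algorithm 1: Private attention**
>
> **Build$(X)$.** Run $R$ independent copies of Algorithm 2 (Section 5.3), each with privacy $(\epsilon/R,\delta/R)$.
>
> **Query$(q)$.**
> 1. Round each coordinate of $q$ toward zero to a multiple of $1/(n\sqrt d)$. Call the result $\tilde q$.
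> 2. For $c=0,\dots,d$, let $\widehat S_c$ be the median of the $R$ estimates of $S_c(\tilde q)$.
> 3. Return $\widehat{\mathsf{Att}}(q)=(\mathrm{ratio}(\widehat S_c,\widehat S_0))_{c\in[d]}$.

**Theorem 4.1 (Main result).** *Let $n\ge2$, $B\ge1$, $D\ge\log n$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. There is a number*
$$\Lambda=e^{2B^2/D}\cdot\widetilde O\big(D^{3/4}\sqrt{R/\epsilon}\big)$$
*for which the following holds. Call a query $q$ good if*
$$\max_{0\le c\le d}|\widehat S_c-S_c(q)|\le\Lambda\|a(q)\|_2\quad\text{and}\quad\|\widehat{\mathsf{Att}}(q)-\mathsf{Att}(q)\|_\infty\le4\Lambda\|w(q)\|_2 .$$

- **Part 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP. It builds its summary in time $2^{O(D)}Rd$ and answers a query in time $O(RDnd)$.*
- **Part 2.** *For every context, each fixed query is good with probability at least $1-(d+1)e^{-R/4}$.*
- **Part 3.** *For every context, all queries are good simultaneously with probability at least $1-(d+1)(3Bn\sqrt d)^d e^{-R/4}$.*

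**Proof of Part 1.** Apply Part 1 of Theorem 5.4 to each copy, and compose.

**Proof of Part 2.** Let $\Lambda_0$ be the bound of Theorem 5.4 for privacy $(\epsilon/R,\delta/R)$, and set $\Lambda=2\Lambda_0+2$. Each copy estimates $S_c(\tilde q)$ to within $\Lambda_0\|a(\tilde q)\|_2$ with probability at least $0.9$. By Hoeffding's inequality, the median fails with probability at most $e^{-R/4}$. Take a union bound over $c$.

Since $\|q-\tilde q\|_2\le1/n$, each $a(\tilde q)_j$ is within a factor $e^{1/n}$ of $a(q)_j$. Therefore $\|a(\tilde q)\|_2\le2\|a(q)\|_2$ and
$$|S_c(\tilde q)-S_c(q)|\le\tfrac2n\|a(q)\|_1\le2\|a(q)\|_2 .$$
This proves the first inequality in the definition of a good query. The second follows from Fact 3.2 with $\tau=\Lambda\|w(q)\|_2$.

**Proof of Part 3.** The event used in Part 2 depends only on $\tilde q$, which takes at most $(3Bn\sqrt d)^d$ values. ∎

To obtain Theorem 1.4, take $D=\max\{1,8C^2/\gamma\}\log n$, so that $e^{2B^2/D}\le n^{\gamma/2}$. Take $R=O(\log n)$ for polynomially many queries and $R=O(d\log n)$ for all queries. For arbitrary $B$, the choice $D=B^2+\log n$ removes the exponential factor from the error.

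The theorem covers self-attention, since the queries may be functions of the context. Each token then computes its own output row from its query and the summary. It also covers the $\cosh$ attention of [GSYZ23], by averaging the estimates of $S_c(q)$ and $S_c(-q)$.

We turn to several layers. In layer $t$ of a transformer, a token with state $h\in\mathbb R^d$ has query $\mathsf q_t(h)$, key $\mathsf k_t(h)$ and value $\mathsf v_t(h)$, of norms at most $B$, $1$ and $1$. Its next state is $\Phi_t(h,z)$, where $z$ is its attention output. These maps are public, computable in polynomial time, and $\lambda$-Lipschitz. The $n$ private tokens attend to one another. They are followed by public tokens, each of which attends to the private tokens and to the public tokens up to itself.

**Theorem 4.2 (Private inference).** *Suppose that the depth is constant, $B=O(\log n)$, $d,\lambda=n^{o(1)}$, $\epsilon\le1$, and $1/\epsilon,1/\delta\le\mathrm{poly}(n)$. For every constant $\gamma>0$, an $(\epsilon,\delta)$-DP summary of the private tokens with the following property can be built in polynomial time. With probability $0.99$, for every public sequence, the summary efficiently yields the final state of each public token to within $n^\gamma\mu/\sqrt\epsilon$. Here $\mu$ is the largest Euclidean norm of the weights placed on the private tokens, over all tokens and layers of the exact computation.*

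The proof is in Appendix D. The two lower bounds are proved in Appendices E and F.

**Theorem 4.3 (The error is optimal).** *For every $\gamma\in(0,1)$ there is a $C$ such that the following holds for all large $n$ and every power of two $s\le n$. There are $n$ keys and at most $n^2$ queries, with $d,B\le C\log n$, such that:*

- **Part 1.** *Every query satisfies $\frac1{2\sqrt s}\le\|w(q)\|_2\le\frac{n^\gamma}{\sqrt s}$.*
- **Part 2.** *No $(1,0.01)$-DP algorithm can, for every choice of values, answer all the queries to within $\frac{n^{-\gamma}}{10\sqrt s}$ with probability $0.9$.*

**Theorem 4.4 (The range is optimal).** *Under Assumption 3.3, for every $\gamma\in(0,0.1]$ and $\alpha\ge1$ there is a $C$ such that, for all large $n$, no attention algorithm for $d,B\le C\log n$ meets all of these requirements:*

- **Requirement 1.** *It is $(1,\frac1{4n})$-DP.*
- **Requirement 2.** *Building the summary and answering a query take time at most $n^\alpha$.*
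- **Requirement 3.** *For every context and every query with $\|w(q)\|_2\le n^{-1/2+\gamma}$, the error is at most $n^{-3\gamma}$ with probability $2/3$.*

## 5 TECHNIQUE OVERVIEW

The algorithm has three steps. We first compress each token and each query to $O(D)$ bits, so that two codes determine an unbiased estimate of $e^{\langle q,k\rangle}$ with small relative variance. We then privately tabulate the answers to all query codes. Finally, we combine many such tables so that their biases cancel.

### 5.1 A Short Unbiased Sketch for the Exponential Kernel

Positive random features [CLD+21] have relative variance $e^{\Theta(B)}$, which exceeds $n$ when $C$ is large. We reduce it to $e^{O(B^2/D)}$ by multiplying about $D$ factors. The construction combines the classical Poisson estimator of an exponential [Wag87] with products of random sign projections [KK12]. Randomized rounding makes the codes short without adding bias.

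**Definition 5.1 (Sketch).** A *seed* consists of $P\sim\mathrm{Poisson}(D)$, uniform vectors $\sigma_0,\dots,\sigma_P\in\{\pm1\}^d$, and uniform offsets $u_0,\dots,u_P,u_1',\dots,u_P'\in[0,1)$, all independent. The code $y$ of a token $(k,v)$ and the code $x$ of a query $q$ are
$$y_0=\lfloor\langle\sigma_0,v\rangle+u_0\rfloor,\qquad y_l=\lfloor\langle\sigma_l,k\rangle+u_l\rfloor,\qquad x_l=\lfloor\langle\sigma_l,q\rangle/B+u_l'\rfloor\qquad(l\in[P]).$$
Define
$$G_x(y)=\prod_{l=1}^P\Big(1+\frac BD\,x_ly_l\Big),\qquad G'_x(y)=y_0\,G_x(y).$$
Put $H_0=G_x(y)$ and $H_c=\sigma_{0,c}\,G_x'(y)$ for $c\in[d]$. The *size* of an integer sequence $z$ is $\sum_l(1+|z_l|)$.

**Lemma 5.2.** *Let $\nu=2e^{4B^2/D}$. For every token and query:*

- **Part 1.** *$\mathbb E H_0=e^{\langle q,k\rangle}$, and $\mathbb EH_c=v_c\,e^{\langle q,k\rangle}$ for $c\in[d]$.*
- **Part 2.** *$\mathbb EH_c^2\le\nu\, e^{2\langle q,k\rangle}$ for $0\le c\le d$.*
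- **Part 3.** *For every integer $M\ge1$, each of the two codes has size greater than $M$ with probability at most $25e^{24D-M}$. Fewer than $3^{M+1}$ integer sequences have size at most $M$.*

### 5.2 Private Sums with Euclidean Error

The sums we need range over many orders of magnitude, and their scale is itself private. We therefore use a release whose error adapts to each sum. We first estimate every count to within roughly its square root, and then integrate over level sets.

**Lemma 5.3.** *Let $\mathcal G$ be a family of real functions on $\mathcal Y$, with $n,|\mathcal Y|,|\mathcal G|\le2^b$. Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. There is an $(\epsilon,\delta)$-DP algorithm that takes $y^1,\dots,y^n\in\mathcal Y$ and outputs a table $T$ in time $2^{O(b)}$. With probability $1-2^{-b}$,*
$$\Big(T(G)-\sum_jG(y^j)\Big)^2\le\frac\Gamma\epsilon\sum_jG(y^j)^2\qquad\text{for all }G\in\mathcal G,$$
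*where $\Gamma=\widetilde O(b^{3/2})$.*

### 5.3 Cancelling the Bias across Levels

Suppose that a query attends evenly to $s$ tokens, and ignore $\nu$, $\Gamma$ and $\epsilon$. Averaging $m$ sketches has sampling error $1/\sqrt m$. Splitting the privacy budget among their tables gives each table an error of $\sqrt{m/s}$. These errors may all have the same sign, so this analysis gives only $s^{-1/4}$.

However, tables built with equal budgets and independent seeds have equal bias. Their differences therefore have mean zero, and the errors in these differences do average out. We write the average of all the sketches as one sketch plus a telescoping sum of such differences, as in multilevel Monte Carlo [Gil08]. Only the first table contributes bias, and it receives a large share of the budget.

Set $L=\lceil\log n\rceil$. For an array $z=(z_{\ell,i})$ with $0\le\ell\le L$ and $1\le i\le2^\ell$, define
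$$\mathrm{Comb}(z)=z_{0,1}+\sum_{\ell=1}^L2^{-\ell}\sum_{i=1}^{2^{\ell-1}}\big(z_{\ell,\,2^{\ell-1}+i}-z_{\ell,i}\big).$$
Set $M=\lceil24D+2\ln n+10\rceil$, and call a code *short* if its size is at most $M$. For a given seed, let $\mathcal Y$ consist of the short sequences in $\mathbb Z^{P+1}$ and a symbol $\bot$. Let $\mathcal G$ consist of $G_x$ and $G_x'$ for all short $x\in\mathbb Z^P$, each extended by zero at $\bot$.

> **Algorithm 2: Multilevel release**
>
> **Build$(X,\epsilon,\delta)$.**
> 1. Draw independent seeds $\omega_1,\dots,\omega_{2^L}$. Encode all tokens under each seed, replacing codes that are not short by $\bot$.
> 2. For $0\le\ell\le L$ and $1\le i\le2^\ell$, apply Lemma 5.3 to the codes under $\omega_i$, with fresh coins and privacy $(\epsilon_\ell,\delta_\ell)=(\epsilon,\delta)/((L+1)2^\ell)$. Call the result $T_{\ell,i}$.
> 3. Publish the seeds and the tables.
>
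> **Estimate$(q,c)$.**
> 1. For each pair $(\ell,i)$, let $x$ be the code of $q$ under $\omega_i$. Set $\widehat Y_{\ell,i}=T_{\ell,i}(G_x)$ if $c=0$. Otherwise set $\widehat Y_{\ell,i}=\sigma_{0,c}\,T_{\ell,i}(G'_x)$, with $\sigma_0$ taken from $\omega_i$. If $x$ is not short, use $0$.
> 2. Return $\mathrm{Comb}(\widehat Y)$.

**Theorem 5.4.** *Let $n,B,D,\epsilon,\delta$ be as in Theorem 4.1.*

- **Part 1.** *Algorithm 2 is $(\epsilon,\delta)$-DP. It builds in time $2^{O(D)}d$ and computes all $d+1$ estimates for a query in time $O(Dnd)$.*
- **Part 2.** *For every context, query $q$ and index $c$, with probability at least $0.9$,*
$$|\mathrm{Comb}(\widehat Y)-S_c(q)|\le\Lambda_0\|a(q)\|_2,\qquad \Lambda_0=e^{2B^2/D}\cdot\widetilde O\big(D^{3/4}/\sqrt\epsilon\big).$$

### 5.4 Lower Bounds

Both lower bounds use the fact that attention with $d,B=O(\log n)$ can detect any parity of $O(\log n)$ bits, at the cost of a small power of $n$.

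**Lemma 5.5.** *Partition the coordinates of $\mathbb F_2^N$ into $g$ groups of size at most $t$, and let $y^{(i)}$ be the restriction of $y$ to group $i$. There is a map $x\mapsto k(x)$ into the unit sphere of $\mathbb R^d$, with $d\le g2^t$, that has the following property. For every $y\in\mathbb F_2^N$ and $\theta\in\{0,\pm\frac12\}^g$, some query $q$ of norm at most $d$ satisfies*
$$e^{\langle q,k(x)\rangle}=\xi\cdot W(x),\qquad W(x)=\prod_{i=1}^g\big(1+\theta_i\chi_{y^{(i)}}(x)\big).$$
*The factor $\xi\ge1$ depends only on the number of nonzero $\theta_i$.*

*Proof.* Use one coordinate $(i,z)$ for each group $i$ and each $z$ supported on that group. Set $k(x)_{i,z}=\chi_z(x)/\sqrt d$. Let $q$ equal $\sqrt d\,\operatorname{artanh}\theta_i$ at $(i,y^{(i)})$ and zero elsewhere, so that $\|q\|_2\le\sqrt{dg}\le d$. Now use $e^{\phi\chi}=(1+\chi\tanh\phi)\cosh\phi$ for $\chi=\pm1$. ∎

Theorem 4.3 follows by the Fourier reconstruction attack of Dwork and Yekhanin [DY08].

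For Theorem 4.4, we take the tokens to be ciphertexts in a code-based encryption scheme, in the style of [Ale03, GPV08]. One public key has many secret keys, and each secret key defines a query. We then replace one ciphertext by a random string, as in hash proof systems [CS02]. An efficient algorithm holding a single secret key cannot detect the replacement, so its answer must correlate with that key's decryption of the random string. Different keys decrypt the string to orthogonal signs. Correlation on average over the keys therefore reveals that the string was in the context.

## 6 CONCLUSION

Private attention can be computed in polynomial time, with nearly optimal error, whenever the logit bound is $O(\log n)$. Under exponential LPN, no larger range is tractable.

Several questions remain. The exponent $O(1+C^2/\gamma)$ is too large for practical use. Theorem 4.4 shows that the exponent must be unbounded in $C$, but does not determine its growth. We do not know whether the factor $n^\gamma$ can be made polylogarithmic in polynomial time when $B=\Theta(\log n)$. Theorem 4.2 does not cover a causal mask on the private tokens, under which the first tokens necessarily have concentrated attention.

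# Appendix

**Roadmap.** Appendices A, B and C analyze the three steps of the algorithm. Appendix D treats transformers. Appendices E and F prove the lower bounds.

## A ANALYSIS OF THE SKETCH

We prove Lemma 5.2 from three elementary facts.

1. For uniform $u\in[0,1)$, the integer $\lfloor t+u\rfloor$ has mean $t$, second moment at most $t^2+\frac14$, and absolute value at most $|t|+1$.
2. For $\|z\|_2\le1$, the variable $Z=\langle\sigma,z\rangle$ satisfies $\mathbb EZ^2\le1$, $\mathbb EZ^4\le3$ and $\mathbb Ee^{|Z|}\le2e^{1/2}$. Also $\mathbb E[\sigma Z]=z$.
3. For bounded i.i.d. variables $\psi_l$ independent of $P$, we have $\mathbb E\prod_{l=1}^P\psi_l=\exp(D(\mathbb E\psi_1-1))$.

**Proof of Part 1.** Given $\sigma_l$, the two roundings are independent. Hence $\mathbb E[x_ly_l]=\langle q,k\rangle/B$, and the factor $\psi_l=1+Bx_ly_l/D$ has mean $1+\langle q,k\rangle/D$. Fact 3 gives $\mathbb EH_0=e^{\langle q,k\rangle}$. The variable $\sigma_{0,c}y_0$ is independent of $H_0$ and has mean $v_c$.

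**Proof of Part 2.** Facts 1 and 2 and the Cauchy–Schwarz inequality give $\mathbb E[x_l^2y_l^2]\le3+\frac12+\frac1{16}<4$. Therefore
$$\mathbb E\psi_l^2\le1+\frac{2\langle q,k\rangle}D+\frac{4B^2}{D^2},\qquad\text{and so}\qquad\mathbb EH_0^2\le e^{2\langle q,k\rangle+4B^2/D}.$$
For $c\ge1$, multiply by $\mathbb Ey_0^2\le5/4$.

**Proof of Part 3.** Every entry $z_l$ of either code satisfies $\mathbb Ee^{1+|z_l|}\le2e^{5/2}<25$. By Fact 3, the exponential of the size has mean at most $25e^{24D}$, where the factor $25$ accounts for $y_0$. Markov's inequality gives the tail bound.

For the count, write each entry $z_l$ as $|z_l|$ copies of its sign followed by a separator. This injects the sequences of size at most $M$ into the ternary strings of length at most $M$. ∎

## B PRIVATE SUMS WITH EUCLIDEAN ERROR

We prove Lemma 5.3. Let $\mathcal F$ consist of the sets $\{G\ge t\}$ and $\{G\le-t\}$ for $G\in\mathcal G$ and $t>0$. There are $2^{O(b)}$ distinct such sets.

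### B.1 Counts

Let $J=\lceil\log n\rceil$. Apply Theorem 3.1 once for each $\zeta\in\{2^{-2},\dots,2^{-J-1}\}$, with privacy $(\epsilon/J,\delta/J)$ and failure probability $2^{-b}/J$. This is $(\epsilon,\delta)$-DP, and the rest of the algorithm is post-processing. With probability $1-2^{-b}$,
$$|\widehat m_\zeta(F)-m(F)|\le\zeta\,m(F)+A/\zeta\qquad\text{for all }\zeta\text{ and }F,\tag{1}$$
where $1\le A=\widetilde O(b^{3/2})/\epsilon$.

Let $\widetilde m(F)$ be the least integer in $\{0,\dots,n\}$ that satisfies (1) for all $\zeta$ when substituted for $m(F)$. Set $\widetilde m(F)=0$ if there is none or if $F=\emptyset$. We claim that (1) implies
$$0\le m(F)-\widetilde m(F)\le6\sqrt{A\,m(F)}.\tag{2}$$

The true count $m$ is a candidate, so $\widetilde m\le m$. The triangle inequality then gives $m-\widetilde m\le2\zeta m+2A/\zeta$ for every $\zeta$. If $m\le16A$, then $m-\widetilde m\le m\le4\sqrt{Am}$. Otherwise $\sqrt{A/m}\in[n^{-1/2},\frac14)$, so some $\zeta$ in our list lies between $\sqrt{A/m}$ and $2\sqrt{A/m}$. That choice proves (2).

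### B.2 From Counts to Sums

Output
$$T(G)=\int_0^\infty\big(\widetilde m(\{G\ge t\})-\widetilde m(\{G\le-t\})\big)\,dt,$$
which is a finite sum. The same integral with $m$ in place of $\widetilde m$ equals $\sum_jG(y^j)$. Let $z_1\ge\dots\ge z_n$ be the numbers $|G(y^j)|$ in decreasing order. Then
$$\begin{aligned}\Big|T(G)-\sum_jG(y^j)\Big|&\le12\sqrt A\int_0^\infty\sqrt{|\{j:z_j\ge t\}|}\,dt\\&=12\sqrt A\sum_{j=1}^nz_j\big(\sqrt j-\sqrt{j-1}\big)\\&\le12\sqrt{A(1+\ln n)}\;\|z\|_2 .\end{aligned}$$
The first step uses (2). The last uses $\sqrt j-\sqrt{j-1}\le1/\sqrt j$ and the Cauchy–Schwarz inequality. Take $\Gamma=144\,\epsilon A(1+\ln n)$. ∎

## C ANALYSIS OF THE MULTILEVEL RELEASE

We prove Theorem 5.4. By Part 3 of Lemma 5.2, we may apply Lemma 5.3 with $b=2M+4=O(D)$. Every $(\epsilon_\ell,\delta_\ell)$ is within a factor $O(n\log n)$ of $(\epsilon,\delta)$. Hence a single value $\Gamma=\widetilde O(D^{3/2})$ is valid for all the tables.

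**Proof of Part 1.** The seeds are independent of the data. For a fixed seed, replacing one token replaces one code. The $2^\ell$ tables of level $\ell$ together cost $(\epsilon,\delta)/(L+1)$, so the total cost is $(\epsilon,\delta)$.

There are fewer than $2n$ seeds and $4n$ tables, and $n\le2^D$. A seed with $P>M$ has no short codes and need not be expanded. Under any other seed, a code takes time $O(Dd)$ to compute. The time bounds follow.

**Proof of Part 2.** Fix the context, $q$ and $c$, and write $a=a(q)$. Let $H_{ij}$ be the variable $H_c$ for seed $\omega_i$ and token $j$, computed from the untruncated codes. Put $Y_i=\sum_jH_{ij}$ and $\overline Y=2^{-L}\sum_iY_i$. Write $\|\cdot\|_{L^2}$ for the root mean square of a random variable.

*Sampling error.* The $Y_i$ are i.i.d. with mean $S_c(q)$. Lemma 5.2 and Minkowski's inequality give $\|Y_i\|_{L^2}\le\sqrt\nu\,\|a\|_1$. Since $2^L\ge n$,
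$$\|\overline Y-S_c(q)\|_{L^2}\le\sqrt{\nu/n}\,\|a\|_1\le\sqrt\nu\,\|a\|_2.\tag{3}$$

*Table errors.* Let $E_{\ell,i}$ be the event that all $n+1$ codes under $\omega_i$ are short and that $T_{\ell,i}$ meets the guarantee of Lemma 5.3. The probability that any of these events fails is at most
$$2n(n+1)\cdot25e^{-10}n^{-2}+4n2^{-b}<0.01 .$$
Define $e_{\ell,i}=(\widehat Y_{\ell,i}-Y_i)\,\mathbf 1[E_{\ell,i}]$. By Lemmas 5.3 and 5.2,
$$\mathbb E\,e_{\ell,i}^2\le\frac\Gamma{\epsilon_\ell}\sum_j\mathbb EH_{ij}^2\le2^\ell\cdot\frac{(L+1)\Gamma\nu}\epsilon\,\|a\|_2^2 .\tag{4}$$

*Cancellation.* Fix $\ell$. Each $e_{\ell,i}$ is the same function of the seed $\omega_i$ and the coins of $T_{\ell,i}$, so $e_{\ell,1},\dots,e_{\ell,2^\ell}$ are i.i.d. For $\ell\ge1$, the level-$\ell$ term of $\mathrm{Comb}(e)$ is therefore $2^{-\ell}$ times a sum of $2^{\ell-1}$ independent differences of mean zero. Its second moment is $2^{-\ell}\,\mathrm{Var}(e_{\ell,1})$.

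By (4), each of the $L+1$ terms of $\mathrm{Comb}(e)$, including $e_{0,1}$, has second moment at most $(L+1)\Gamma\nu\|a\|_2^2/\epsilon$. Minkowski's inequality needs no independence between levels, and gives
$$\|\mathrm{Comb}(e)\|_{L^2}\le(L+1)^{3/2}\sqrt{\Gamma\nu/\epsilon}\;\|a\|_2.\tag{5}$$

*Conclusion.* For the array $z_{\ell,i}=Y_i$, the level-$\ell$ term is the average of the first $2^\ell$ values minus the average of the first $2^{\ell-1}$. Thus $\mathrm{Comb}(z)=\overline Y$. When all the events $E_{\ell,i}$ hold, linearity gives
$$\mathrm{Comb}(\widehat Y)-S_c(q)=\big(\overline Y-S_c(q)\big)+\mathrm{Comb}(e).$$
Set $\Lambda_0=4\sqrt\nu\,\big(1+(L+1)^{3/2}\sqrt{\Gamma/\epsilon}\big)$. By (3), (5) and Markov's inequality, the right side exceeds $\Lambda_0\|a\|_2$ in absolute value with probability at most $1/16$. The total failure probability is below $0.1$. ∎

## D PRIVATE TRANSFORMER INFERENCE

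We prove Theorem 4.2. Let $T$ be the depth.

**Algorithm.** Maintain approximate states of the private tokens. In layer $t$, apply Algorithm 1 to their current keys and values with privacy $(\epsilon/T,\delta/T)$, and call the result $\mathcal S_t$. Update each private state using its own query and $\mathcal S_t$. Publish only $\mathcal S_1,\dots,\mathcal S_T$.

A public token obtains the estimates $\widehat S_c$ from $\mathcal S_t$. Before taking ratios, it adds the terms of the public tokens that it attends to, computed from their approximate states.

**Privacy.** Once $\mathcal S_1,\dots,\mathcal S_{t-1}$ are fixed, the approximate state of a private token depends only on that token. Neighboring inputs therefore give neighboring contexts in layer $t$, and adaptive composition applies.

**Accuracy.** Choose $D$ and $R$ so that $\Lambda\le n^{\gamma/2}/\sqrt\epsilon$ and, with probability $0.99$, all queries are good in all layers. Assume this event, and fix a public sequence.

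Suppose that all states entering a layer have error at most $\Delta$. Then every logit has error at most $\tau=\lambda(B+1)\Delta$. There are two cases.

- If $\tau\le1$, every weight changes by a factor of at most $e^{2\tau}\le1+7\tau$. Exact attention over the approximate states is then within $7\tau+\lambda\Delta$ of the true output. Its weights on the private tokens have norm at most $8\mu$. By Fact 3.2, using the summary adds Euclidean error at most $32\sqrt d\,\Lambda\mu$.
- If $\tau>1$, the computed and true outputs differ by at most $\sqrt d+1\le2\sqrt d\,\tau$.

In both cases, the states leaving the layer have error at most $n^{o(1)}(\Delta+\Lambda\mu)$. Initially $\Delta=0$, and $T$ is constant. The final error is thus $n^{o(1)}\Lambda\mu\le n^\gamma\mu/\sqrt\epsilon$. ∎

## E LOWER BOUND ON THE ERROR

We prove Theorem 4.3. Split the coordinates of $\mathbb F_2^{\log s}$ into $g=\lfloor\gamma\log n\rfloor$ groups of size at most $\lceil2/\gamma\rceil$, some possibly empty.

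For each $x\in\mathbb F_2^{\log s}$, create a token with the key $k(x)$ of Lemma 5.5 and a scalar value $v(x)\in\{\pm1\}$, placed in the first coordinate. Add $n-s$ dummy tokens of value zero, whose key is a unit vector along one new coordinate.

Use the query of Lemma 5.5 for every pair $(y,\theta)$ such that $\theta_i\ne0$ exactly on the set $I(y)=\{i:y^{(i)}\ne0\}$. Give each query the entry $-\ln n$ in the new coordinate. There are at most $s2^g\le n^2$ queries, and $d,B=O(\log n)$.

**Proof of Part 1.** For uniform $x$, the signs $\chi_{y^{(i)}}(x)$ with $i\in I(y)$ are independent and uniform. Hence $\mathbb E_xW=1$ and $\mathbb E_xW^2\le(5/4)^g$.

The real tokens contribute $\xi s\ge s$ to $S_0(q)$, and each dummy contributes $1/n$. So token $x$ has weight $\pi W(x)/s$, where $\pi\in[\frac12,1]$ depends only on $y$. It follows that
$$\frac1{4s}\le\|w(q)\|_2^2\le\frac{(5/4)^g+1}s\le\frac{n^{2\gamma}}s .$$

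**Proof of Part 2.** The answer to the query $(y,\theta)$ is $\pi\,\mathbb E_x[W(x)v(x)]$. Multiply it by $\prod_{i\in I(y)}\operatorname{sign}\theta_i$ and average over $\theta$. The result is $\pi2^{-|I(y)|}\,\mathbb E_x[\chi_y(x)v(x)]$.

Since $2^g\le n^\gamma$, answers of the stated accuracy determine each of the $s$ Fourier coefficients of $v$ to within $1/(5\sqrt s)$. By Parseval's identity, they determine $v$ with mean squared error at most $1/25$. Taking signs recovers at least $96\%$ of the values.

Now choose $v$ uniformly at random. The expected fraction recovered is at least $0.9\cdot0.96>0.86$. On the other hand, privacy implies that the probability $p$ of guessing any one value satisfies $p\le e(1-p)+0.01$. This gives $p<0.74$, a contradiction. ∎

## F LOWER BOUND ON THE RUNNING TIME

We prove Theorem 4.4. Suppose that an algorithm $\mathcal M$ meets all three requirements.

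### F.1 Parameters and Encoding

The tests below build one summary, answer one query, and do $\widetilde O(n)$ further work. Fix $\alpha'\ge3$, depending only on $\alpha$, such that they have circuits of size $n^{\alpha'}$ for large $n$. Set
$$t=\lceil16\alpha'/(\kappa\gamma)\rceil,\qquad r=2^{\,t+1+\lceil8/\gamma\rceil}.$$
Let $\eta$ be the noise rate that Assumption 3.3 supplies for this $r$. Then set
$$b=\lfloor1/(4\eta)\rfloor,\qquad g=\lfloor\gamma\log n\rfloor,\qquad p=gb,\qquad \ell=tp,\qquad N=rp,\qquad\rho=(1-2\eta)^p .$$
We have $\frac18\le\eta b\le\frac14$ and, for large $n$, $g\ge\frac\gamma2\log n$. Therefore
$$\rho\ge2^{-g},\qquad2^{\kappa\eta\ell}\ge n^{\alpha'},\qquad 2^{\ell+p}/r^p\le n^{-4},\qquad N\le r\ell.\tag{6}$$

Split $[N]$ into $p$ blocks of size $r$. Let $\Omega\subset\mathbb F_2^N$ be the set of vectors with exactly one $1$ in each block, so that $|\Omega|=r^p$. Gather the blocks into $g$ groups of $b$ blocks each, and apply Lemma 5.5. The groups have constant size $rb$, so $d,B\le C\log n$ with $C=2^{rb}$.

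A *row* is a pair $z=(x,x_0)\in\mathbb F_2^N\times\mathbb F_2$. It stands for the token with key $k(x)$ and scalar value $(-1)^{x_0}$. For $y\in\Omega$, let $q_y$ be the query of Lemma 5.5 with every $\theta_i=\frac12$, and put
$$f_y(z)=(-1)^{x_0}\chi_y(x).$$
The functions $f_y$ are orthonormal under the uniform distribution on rows. For a summary $\mathcal S$, let $\varphi(\mathcal S,y)\in[-1,1]$ be the expected sign of its answer to $q_y$.

### F.2 Accuracy Forces a Correlation

Let $P_y^\pm$ be the distribution on rows with density $1\pm\rho f_y$ relative to uniform. Under it, $x$ is uniform and
$$\mathbb E\,W(x)=1,\qquad\mathbb E[(-1)^{x_0}W(x)]=\pm\rho2^{-g},\qquad0\le W\le n^\gamma .$$
By (6), $\rho2^{-g}\ge n^{-2\gamma}$.

Draw $n$ independent rows from $P_y^+$. By Chebyshev's inequality, with probability $1-o(1)$ both empirical means are within $n^{-1/2+\gamma}\log n=o(n^{-2\gamma})$ of their expectations. In that event,
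$$\mathsf{Att}(q_y)\ge\tfrac12n^{-2\gamma}>n^{-3\gamma},\qquad\|w(q_y)\|_2^2\le\|w(q_y)\|_\infty\le2n^{\gamma-1}.$$
Requirement 3 now gives $\mathbb E\varphi\ge\frac13-o(1)$. In the same way, rows from $P_y^-$ give $\mathbb E\varphi\le-\frac13+o(1)$.

Choose $y\in\Omega$ uniformly, and change the rows from $P_y^-$ to $P_y^+$ one at a time. Some step $i$ raises $\mathbb E\varphi$ by at least $(\frac23-o(1))/n$.

Define the *ideal experiment* as follows. Rows $j<i$ come from $P_y^+$, rows $j>i$ come from $P_y^-$, and row $z_i$ is uniform. The densities of $P_y^+$ and $P_y^-$ differ by $2\rho f_y$. Hence the increase at step $i$ equals $2\rho\,\mathbb E_{\rm ideal}[\varphi(\mathcal S,y)f_y(z_i)]$, where $\mathcal S$ is the output of $\mathcal M$. Since $\rho\le1$,
$$\mathbb E_{\rm ideal}[\varphi(\mathcal S,y)f_y(z_i)]\ge\frac{1/3-o(1)}n.\tag{7}$$

### F.3 Planting Many Queries at Once

Let $\beta_j=0$ for $j<i$ and $\beta_j=1$ for $j>i$. In the *real experiment*, draw $y\in\Omega$ and $A\in\mathbb F_2^{N\times(\ell+p)}$ uniformly, and set $h=A^\top y$. Row $z_i$ is again uniform. For $j\ne i$, let
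$$z_j=\big(As_j+e_j,\ \langle h,s_j\rangle+\beta_j\big),$$
with independent uniform vectors $s_j$ and independent Bernoulli$(\eta)$ vectors $e_j$.

**Lemma F.1.** *The expectation of $\varphi(\mathcal S,y)f_y(z_i)$ differs by $O(n^{-2})$ between the two experiments.*

*Proof.* Let $U$ be the support of $y$, so that $|U|=p$. Let $x^j$ be the first part of row $j\ne i$. In the real experiment, the last bit of this row equals
$$\langle y,x^j\rangle+\langle y,e_j\rangle+\beta_j .$$
The ideal experiment is obtained from the same formula by taking $x^j$ uniform and independent of $e_j$, because $\mathbb E(-1)^{\langle y,e_j\rangle}=\rho$. It therefore suffices to compare the tuples $(y,(x^j,e_j|_U)_{j\ne i})$.

The rows of $A$ indexed by $U$ are linearly independent except with probability $2^{-\ell}\le n^{-3}$. Condition on $y$ and on such rows. Change the basis of $\mathbb F_2^{\ell+p}$ so that these rows become $[\,I_p\ \ 0\,]$. The other rows, written $[\,A'\ \ A''\,]$, remain uniform, and so does each $s_j=(s_j',s_j'')$. Then
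$$x^j|_U=s_j'+e_j|_U,\qquad x^j|_{U^c}=A's_j'+\big(A''s_j''+e_j|_{U^c}\big).$$

The term in parentheses, together with $A''$, is an instance of LPN of dimension $\ell$ with at most $r\ell$ samples. Replace these terms by uniform vectors, one $j$ at a time. A distinguisher given $A''$ can generate everything else. By (6) and Assumption 3.3, each replacement changes the expectation by at most $2n^{-3}$.

After the last replacement, the $x^j$ are uniform and independent of each other and of the vectors $e_j|_U$. This is the ideal experiment. ∎

### F.4 Privacy Forbids the Correlation

Work in the real experiment, and let $\mathcal V=(A,h,(z_j)_{j\ne i})$. The rows depend on $y$ only through $h$. Hence, given $\mathcal V$, the vector $y$ is uniform on
$$\Omega_{\mathcal V}=\{y'\in\Omega:A^\top y'=h\}$$
and is independent of $(z_i,\mathcal S)$. Define
$$\Psi_{\mathcal V}(\mathcal S,z)=\frac1{|\Omega_{\mathcal V}|}\sum_{y'\in\Omega_{\mathcal V}}\varphi(\mathcal S,y')f_{y'}(z)\in[-1,1].$$
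By (7) and Lemma F.1, $\mathbb E\,\Psi_{\mathcal V}(\mathcal S,z_i)\ge(\frac13-o(1))/n$.

Let $\mathcal S'$ be the output of $\mathcal M$ when row $i$ is replaced by the zero row. Then $z_i$ is uniform and independent of $(\mathcal V,\mathcal S')$. Orthonormality gives
$$\mathbb E\,\Psi_{\mathcal V}(\mathcal S',z_i)^2\le\mathbb E\frac1{|\Omega_{\mathcal V}|}\le\frac{2^{\ell+p}}{|\Omega|}\le n^{-4}.$$
The second step holds because, for fixed $A$, each attained value of $h$ contributes exactly $1/|\Omega|$ to the expectation.

Finally, fix $\mathcal V$ and $z_i$. Apply Requirement 1 to the events $\{\Psi_{\mathcal V}(\cdot,z_i)>u\}$, and integrate over $u\in[0,1]$. Averaging over $\mathcal V$ and $z_i$ gives
$$\frac{1/3-o(1)}n\le\mathbb E\,\Psi_{\mathcal V}(\mathcal S,z_i)\le e\cdot\mathbb E|\Psi_{\mathcal V}(\mathcal S',z_i)|+\frac1{4n}\le\frac e{n^2}+\frac1{4n}.$$
This is false for large $n$, which proves Theorem 4.4. ∎
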